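# Treatment Effects under Multi-Stage Selection: Unknown Additive Noise Suffices Unless One Stage Sees Everything

Claude

*Autonomous unpublished manuscript*

## Abstract

Units usually reach a dataset through several filters, such as eligibility, consent and follow-up. Qiu et al. (2026a) identify the average treatment effect (ATE) without knowing where selection acts, at the price of a parametric outcome law. We ask when that price must be paid. Consider an additive noise model with continuous covariates that affect the outcome, and a selection probability bounded below. We prove that the conditional effect is identified for *every* positive continuous noise density *if and only if* no single stage of selection depends on all the variables. The noise, the regression functions, the stages and their locations may all be unknown. The ATE then follows from the population covariate distribution. We also treat selection without a lower bound, truncation, and different noise laws in the two arms. For discrete covariates and generic means, we give a root-$n$ estimator under noise with Lipschitz log-density, and show that Gaussian noise forces an error of order at least $1/\log n$.

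## 1. Introduction

Observational data are seldom filtered only once. A biobank participant has been invited, has volunteered and has attended an assessment, and the resulting sample can differ substantially from the population (van Alten et al., 2024). Often each filter uses only part of the information about a unit.

**Example 1.1 (Three filters).** A registry records a drug $T$, blood pressure $Y$ and age $X$. Patients are enrolled according to age and prescription. A laboratory that is not told the prescription forwards readings at a rate depending on age and reading. An audit that is not told the age discards records according to prescription and reading. If the filters act independently, the selection probability is $s_1(x,t)\,s_2(x,y)\,s_3(t,y)$. It depends on all three variables, although no filter does.

Graphical criteria do not recover the effect here, because the outcome causes selection (Bareinboim et al., 2014). Zhang et al. (2016) allow unknown additive noise, but only selection on $Y$ alone.

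Qiu et al. (2026a, Table 1) compare these approaches on six graphs, in which the parents of the selection node are the six nonempty proper subsets of $\{X,T,Y\}$. They avoid choosing among the six by restricting the outcome to parametric families. Their argument also covers a seventh graph, missing from their table, in which one node sees all three variables. This raises a question:

> Is the parametric assumption the price of not knowing where selection acts, or only the price of the seventh graph?

For additive noise, it is only the price of the seventh graph. All six other mechanisms may act at once. Our contributions are as follows.

**A complete criterion.** With any number of covariates, the effect is identified for every noise density exactly when each stage omits some variable (Theorem 3.1). No derivatives, tail conditions or completeness assumptions are used.

**Identifiability in further scenarios.** For heavier-than-Gaussian noise, effect heterogeneity can replace the lower bound on selection. Under analyticity, it also allows truncation to an unknown set. When the arms have different noise laws, we characterize when both potential outcome laws are identified (Section 3.2).

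**Estimation at the parametric rate.** Under unrestricted selection bounded below, even a Gaussian mean can be estimated only at rate $1/\sqrt{\log n}$ (Ma et al., 2024). Under our criterion, with discrete covariates, the rate $n^{-1/2}$ is attainable uniformly over a nonparametric noise class (Theorem 4.1).

| Selection | Graphical criteria | Zhang et al. (2016) | Qiu et al. (2026a) | This paper |
|---|---|---|---|---|
| One stage on $Y$ | no | unknown noise, with exceptions | parametric | every noise |
| One stage on $(X,Y)$ or $(T,Y)$ | no | not treated | parametric | every noise |
| Many stages, each omitting a variable | no | not treated | parametric | every noise |
| A stage on all variables | no | not treated | parametric | fails for some noise |

*Table 1. Identifiability of the population effect. The last column refers to Theorem 3.1. Appendix A discusses related work.*

## 2. Notations and Definitions

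Let $T\in\{0,1\}$ be the treatment, $Y=Y(T)$ the outcome, and $X=(X_1,\dots,X_p)$ the covariates, with $p\ge1$. Put $V=\{X_1,\dots,X_p,T,Y\}$. The covariates have a positive density on $\mathcal X=\prod_j\mathcal X_j$. Each $\mathcal X_j$ is a connected open subset of a Euclidean space, except in Proposition 3.8 and Section 4, where it is finite. The propensity score is unknown and lies in $(0,1)$. We assume
$$Y(t)=\mu_t(X)+\epsilon_t,\qquad (\epsilon_0,\epsilon_1)\perp (X,T),$$
where $\mu_t(X)$ is integrable and $\epsilon_t$ has mean zero and a positive continuous density $f_t$. The noise is *common* if $f_0=f_1=f$. The conditional average treatment effect (CATE) is $\tau(x)=\mu_1(x)-\mu_0(x)$, and the ATE is $\mathbb E\,\tau(X)$.

**Definition 2.1 (Outcome classes).** A function $a:\mathcal X\to\mathbb R$ *responds to every covariate* if, for each $j$ and almost every $x_{-j}$, all level sets of $x_j\mapsto a(x)$ are null. The class $\mathbb P^{\rm arm}$ consists of the models in which $\mu_0$ and $\mu_1$ respond to every covariate. The class $\mathbb P^{\rm add}$ consists of those that also have common noise.

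Any analytic function that depends on each covariate qualifies. The CATE itself may be constant or zero.

**Definition 2.2 (Staged selection).** Write $s(x,y,t)=\Pr(S=1\mid X=x,Y=y,T=t)$. For a family $\mathcal H$ of subsets of $V$, let $\mathbb S(\mathcal H)$ consist of the products
$$s=\prod_{H\in\mathcal H}s_H,$$
where $s_H$ is a measurable function of the variables in $H$ with values in $(0,1]$. Let $\mathbb S(\mathcal H,d)$ be the subclass with $s>d$. We call $s$ *staged* if it has such a factorization with $V\notin\mathcal H$. It *has a floor* if $\inf s>0$.

Graphically, each $H$ is the parent set of a selection node, and a unit is recorded when all these nodes equal one.

**Definition 2.3 (Identifiability).** A *study* is a population model together with a selection probability. Two studies are *equivalent* if they give the same law of $(X,T,Y)$ conditional on $S=1$. The CATE is *identifiable* over a class if equivalent studies in the class have the same CATE almost everywhere.

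A stage on $X$ alone reweights the covariates. To pass from the CATE to the population ATE, we therefore use the external marginal $P_X$, as in Appendix B.2 of Qiu et al. (2026a). The CATE needs no external data.

A *box* is a pair $b=(x,x')\in\mathcal X^2$. For $I\subseteq\{1,\dots,p\}$, its vertex $x^I$ takes the coordinates in $I$ from $x'$ and the others from $x$. Define
$$\Delta_bF=\sum_I(-1)^{|I|}F(x^I).$$
This contrast annihilates every function that omits a covariate. Finally, $[a]$ denotes the shift operator $([a]g)(y)=g(y-a)$.

## 3. ATE Identifiability Conditions

We state the criterion in Section 3.1, vary its assumptions in Section 3.2, and compare it with earlier conditions in Section 3.3. All proofs are in Appendix B.

### 3.1. A Complete Criterion on the Stages

> **Condition 1 (No stage sees everything).** The family $\mathcal H$ does not contain $V$.

**Theorem 3.1 (Characterization under staged selection).** Let $0<d<1$. The CATE is identifiable over $(\mathbb P^{\rm add},\mathbb S(\mathcal H,d))$ if and only if Condition 1 holds. The same is true of the ATE when $P_X$ is known.

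More precisely:

1. **(Sufficiency)** Two equivalent studies in $\mathbb P^{\rm add}$ whose selections are staged and have floors have the same CATE. Their noise laws, stages and floors may differ.
2. **(Necessity)** If $V\in\mathcal H$, the class contains two equivalent studies with the same $P_X$, the same Laplace noise and different ATEs.

**Discussion 3.2 (Intuition).** Compare two equivalent studies through the log-ratio of their outcome densities. The floors make this ratio bounded in $y$. Condition 1 makes its highest-order interaction vanish. Because the covariates shift the densities by continuously varying amounts, we can deduce a linear difference equation in $y$ at a single covariate value. If the two effects differed there, some log-density of at most linear growth would solve such an equation. No such log-density exists.

The proof also allows the noise to depend on the covariates.

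**Corollary 3.3 (Heteroscedastic noise).** Sufficiency still holds if, given $(X,T)=(x,t)$, both noise variables have a density with $\log f(u\mid x)=\sum_{k=1}^K c_k(x)g_k(u)$. The number $K$, the coefficients $c_k$ and the continuous functions $g_k$ may all be unknown.

This includes Gaussian or Laplace noise with an arbitrary scale $\sigma(x)$.

### 3.2. Further Identifiable Scenarios

Call a noise density *subquadratic* if $\log f(u)=o(u^2)$ as $|u|\to\infty$. Laplace, logistic and Student densities are examples. Call the effect *heterogeneous* if there is no $a$ such that $|\tau(x)|\in\{0,a\}$ almost everywhere.

**Proposition 3.4 (Selection without a floor).** Consider two equivalent studies in $\mathbb P^{\rm add}$ with staged selections and subquadratic noise. Their CATEs satisfy $\tilde\tau=\lambda\tau$ for a constant $\lambda>0$. If $\tau$ is heterogeneous, then $\lambda=1$.

Neither hypothesis can be dropped. For suitable staged selections, Gaussian noise allows every $\lambda>0$. A non-heterogeneous effect allows $\lambda=1/2$ for every bounded subquadratic $f$.

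**Proposition 3.5 (Deterministic and nondeterministic selection together).** The identification statements of Proposition 3.4 remain true when each selection is multiplied by the indicator of an unknown measurable set, provided that:

- $\mu_0$, $\mu_1$ and $\log f$ are real-analytic in both studies;
- the pairs $(x,y)$ retained in both arms form a set of positive measure.

**Discussion 3.6.** Under Proposition 3.4, the sign of the CATE, and hence the optimal treatment rule, is always identified. A constant effect is harder to identify than a varying one, because only the variation fixes the scale. In Proposition 3.5 the truncation set may depend on all the variables jointly.

We next drop common noise. Call $(\mu_0,\mu_1)$ *resonant* if there are a real $\omega\ne0$ and a nonzero $(\alpha_0,\alpha_1)\in\mathbb C^2$ with
$$\Delta_b\big(\alpha_1e^{-i\omega\mu_1}-\alpha_0e^{-i\omega\mu_0}\big)=0\quad\text{for almost every } b.$$

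**Proposition 3.7 (Different noise in the two arms).** Take a model in $\mathbb P^{\rm arm}$ for which $\tau(X)$ has no atoms, and consider staged selections with floors.

(a) If $(\mu_0,\mu_1)$ is not resonant, every equivalent study in $\mathbb P^{\rm arm}$ has the same conditional laws of $Y(0)$ and of $Y(1)$ given $X$.

(b) If it is resonant, this conclusion fails for suitable such selections.

(c) Resonance cannot occur when $p=1$, or when $\mu_0$ and $\mu_1$ are polynomials.

For finite covariates, Definition 2.1 no longer applies. We regard $\mu=(\mu_t(x))$ as a table of real numbers.

**Proposition 3.8 (Discrete covariates).** Let each $\mathcal X_j$ be finite, and consider common noise and staged selections with floors.

(a) Suppose every covariate has at least three levels. There is a finite union $\mathcal N$ of hyperplanes, depending only on the numbers of levels, such that every study equivalent to one with $\mu\notin\mathcal N$ has the same CATE as that one.

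(b) Suppose some covariate is binary, and let $\bar x$ be $x$ with that covariate flipped. For every table $\mu$ there are equivalent studies with Laplace noise and CATEs $\tau(x)$ and $-\tau(\bar x)$.

### 3.3. Connections to Conditions in Prior Work

With $p=1$, Theorem 3.1 covers all six graphs of Qiu et al. (2026a), separately or together. Proposition 3.7 then recovers both conditional outcome laws for every pair of noise densities, provided $\tau(X)$ has no atoms. Zhang et al. (2016) study the family $\mathcal H=\{\{Y\}\}$.

Further covariates may be seen by every stage, since Theorem 3.1 can be applied conditionally on them. If they do not affect $Y$, the criterion takes a graphical form: *no selection node has both $Y$ and all the parents of $Y$ among its parents.*

Common noise whose support is bounded on one side, such as centred Pareto or log-normal noise, needs no argument. Positive selection preserves the endpoints of the two conditional supports, and their difference is $\tau(x)$.

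Finally, the necessity statement qualifies the Laplace case of Proposition 3.5 of Qiu et al. (2026a). Their proof treats Laplace laws with different scales. When the location is free and one stage sees everything, the ATE is not identified. Condition 1 restores identification.

## 4. Estimation

Let every covariate be finite with at least three levels. In this section boxes are *proper*, meaning that $x_j\ne x_j'$ for all $j$. For a table $\nu$, put $B_b(\nu)=\Delta_b([\nu_1]-[\nu_0])$. If $q$ is the density of the selected data, the observable contrast
$$D_b(y)=\Delta_b\log\frac{q(\cdot,y,1)}{q(\cdot,y,0)}$$
equals $B_b(\mu)\log f$ plus a constant. The operators $B_b(\mu)$ commute and annihilate constants. Hence
$$B_b(\mu)D_{b'}=B_{b'}(\mu)D_b .\tag{1}$$
This equation involves neither the noise nor the selection. It is unchanged when the arms of $\mu$ are exchanged, so the estimator has a final step to choose the sign.

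Fix a compact set $\Theta$ of tables with nonempty interior, disjoint from the set $\mathcal N$ constructed in Lemma B.4. Let $\varphi$ be the standard normal density.

> **Algorithm 1 (CATE estimation under staged selection).** The input is $n$ independent selected observations.
>
> 1. Put $h=n^{-1/3}$ and $R=h\lceil(\log n)^{2/3}/h\rceil$. For each $(x,t)$, estimate $q$ on $[-R,R]$ by a histogram with bin width $h$. If a bin is empty, return zero.
> 2. Form the plug-in contrasts $\hat D_b$, set to zero outside $[-R,R]$.
> 3. Let $\hat\mu$ minimize over $\nu\in\Theta$
> $$\hat J(\nu)=\max_{b,b'}\sup_{|u|\le1}\big|\varphi*\big(B_b(\nu)\hat D_{b'}-B_{b'}(\nu)\hat D_b\big)(u)\big|.$$
> 4. Fix one box $b$. Return $\hat\tau=\pm(\hat\mu_1-\hat\mu_0)$, with the sign chosen so that $\Delta_b\hat\tau$ has the sign of $\int\operatorname{sgn}(y)\hat D_b(y)\,dy$.

For $L\ge2|\mathcal X|$, consider the common-noise studies in which:

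- $\mu\in\Theta$ and $\Pr(X=x,T=t)\ge1/L$ for all $(x,t)$;
- $s$ is staged, $s\ge1/L$, and $\log s$ is $L$-Lipschitz in $y$.

Let $\mathcal M$ contain those for which $\log f$ is $L$-Lipschitz and $\mathbb E\epsilon_t^2\le L$. Let $\mathcal G$ contain those with Gaussian noise of variance in $[1/2,2]$.

**Theorem 4.1 (Rates).**

(a) Algorithm 1 satisfies
$$\lim_{C\to\infty}\limsup_{n\to\infty}\ \sup_{\mathcal M}\ \Pr\big(\|\hat\tau-\tau\|_\infty>Cn^{-1/2}\big)=0,$$
and the rate $n^{-1/2}$ is minimax optimal.

(b) There is $c>0$ such that every sequence of estimators satisfies
$$\liminf_{n\to\infty}\ \sup_{\mathcal G}\ \Pr\big(\|\hat\tau-\tau\|_\infty\ge c/\log n\big)\ge\tfrac12 .$$

**Discussion 4.2.** Averaging $\hat\tau$ over $P_X$ estimates the ATE at the same rate. Condition 1 thus reverses the roles of the two standard noise laws. Under unrestricted selection with a floor, Gaussian noise identifies the effect and Laplace noise does not. Under staged selection, Laplace noise gives the parametric rate and Gaussian noise gives at best a logarithmic one.

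## 5. Conclusion

In additive noise models, not knowing where selection acts does not require a parametric outcome law. When selection has a floor, it is necessary and sufficient that each stage omits some variable, and the analyst need not know which.

**Limitations and future work.** The factorization of selection is an assumption, and should be justified by knowledge of the recruitment process. We assume no hidden confounding. Theorem 4.1 covers finite covariates and generic means, and its constants may deteriorate near $\mathcal N$. We have not studied Algorithm 1 numerically, and its sign step may need very large samples. Rates for continuous covariates, and identification with a general location-scale noise, remain open.

## References

- Bareinboim, E., Tian, J., and Pearl, J. (2014). Recovering from selection bias in causal and statistical inference. *AAAI*.
- Breunig, C., Mammen, E., and Simoni, A. (2018). Nonparametric estimation in case of endogenous selection. *J. Econometrics* 202.
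- Cai, Y., Kalavasis, A., Mamali, K., Mehrotra, A., and Zampetakis, M. (2025). What makes treatment effects identifiable? Characterizations and estimators beyond unconfoundedness. arXiv:2506.04194.
- D'Haultfœuille, X. (2010). A new instrumental method for dealing with endogenous selection. *J. Econometrics* 154.
- Didelez, V., Kreiner, S., and Keiding, N. (2010). Graphical models for inference under outcome-dependent sampling. *Statistical Science* 25.
- Liang, K.-Y. and Qin, J. (2000). Regression analysis under non-standard situations: a pairwise pseudolikelihood approach. *JRSS B* 62.
- Ma, T., Verchand, K. A., Berrett, T. B., Wang, T., and Samworth, R. J. (2024). Estimation beyond missing (completely) at random. arXiv:2410.10704.
- Qiu, Y., Kovačević, F., Huang, S., Spirtes, P., and Locatello, F. (2026a). Towards a holistic understanding of selection bias for causal effect identification. arXiv:2605.13430.
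- Qiu, Y., Montagna, F., Huang, S., and Locatello, F. (2026b). Causal discovery under hard selection bias: a new robust score-matching approach. arXiv:2610.18075.
- Schwartz, L. (1947). Théorie générale des fonctions moyenne-périodiques. *Annals of Mathematics* 48.
- van Alten, S., Domingue, B. W., Faul, J., Galama, T., and Marees, A. T. (2024). Reweighting UK Biobank corrects for pervasive selection bias due to volunteering. *Int. J. Epidemiology* 53.
- Xu, G., Liu, H., Tong, L., and Kailath, T. (1995). A least-squares approach to blind channel identification. *IEEE Trans. Signal Processing* 43.
- Zhang, K., Zhang, J., Huang, B., Schölkopf, B., and Glymour, C. (2016). On the identifiability and estimation of functional causal models in the presence of outcome-dependent selection. *UAI*.
- Zuo, S., Wang, Y., and Yang, F. (2026). Identification and estimation of the conditional average treatment effect with nonignorable missing covariates, treatment, and outcome. arXiv:2602.19378.

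## A. Related Works

**Identification from distribution classes.** Cai et al. (2025) and Qiu et al. (2026a) separate two outcome laws by showing that their density ratio exceeds what bounded weights can produce. We use their observation that a floor bounds this ratio. Theorem 3.1 also covers pairs whose ratio is bounded, where that argument gives no information. Their results allow a stage that sees everything, so they are not special cases of ours. Ma et al. (2024) quantify the slowness of identification from tails, and Theorem 4.1(b) is in that spirit.

**Identification from excluded variables.** Shadow variable methods name a variable that selection ignores, and impose a completeness condition (D'Haultfœuille, 2010; Breunig et al., 2018; Zuo et al., 2026). They do not need additive noise. In our setting, every variable may affect selection jointly with the outcome. Zhang et al. (2016) is the closest work with unknown additive noise.

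**Borrowed tools.** Cancelling selection factors in odds ratios is classical (Liang and Qin, 2000; Didelez et al., 2010), and $D_b$ is a higher-order version. Qiu et al. (2026b) use the invariance of log-density derivatives under truncation. Equation (1) is a cross-relation of the kind used in blind channel identification (Xu et al., 1995). The torsion functions below are mean-periodic in the sense of Schwartz (1947).

## B. Definitions and Proofs

### B.1. More Definitions and Three Lemmas

Finite real combinations $U=\sum_ku_k[a_k]$ form a commutative ring $\mathcal R$, with $[a][a']=[a+a']$. The *atoms* of $U$ are the points with nonzero coefficient. Its *width* is the distance between its extreme atoms. Extreme atoms add under multiplication, so widths add and $\mathcal R$ is an integral domain.

A continuous function $g$ is *torsion* if $Ug=0$ for some nonzero $U\in\mathcal R$. The torsion functions form a submodule $\mathcal T$ of $C(\mathbb R)$, and the quotient is torsion-free. Constants are torsion. So is any primitive of a torsion function, since some nonzero $U$ maps it to a constant.

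Define the average $M_{a,a'}g(y)=\int_0^1g(y-a-\theta(a'-a))\,d\theta$. Then
$$(a'-a)M_{a,a'}g\ \text{ is a primitive of }\ ([a]-[a'])g.\tag{2}$$
Let $\mathcal L$ be the set of continuous $g$ with $\int e^g<\infty$. It is closed under shifts and under adding bounded continuous functions. By Jensen's inequality, it is also closed under convex combinations and under $M_{a,a'}$.

Throughout, study $P$ has means $\mu_t$, log noise densities $\ell_t$ and CATE $\tau$. Study $Q$ has $\nu_t$, $m_t$ and $\tilde\tau$. We drop the index on $\ell$ and $m$ for common noise. Define functions of $y$ by
$$r_t(x)=[\nu_t(x)]m_t-[\mu_t(x)]\ell_t,\qquad F(x)=r_1(x)-r_0(x).$$
Put $A_x=[\mu_1(x)]-[\mu_0(x)]$ and $B_x=[\nu_1(x)]-[\nu_0(x)]$, and write $A_b=\Delta_bA$ and $B_b=\Delta_bB$. For common noise, $F(x)=B_xm-A_x\ell$.

**Lemma B.1 (Equivalence).**

(a) If $P$ and $Q$ are equivalent and have staged selections, then $\Delta_bF$ is constant in $y$ for almost every $b$. If both selections have floors, then $r_0(x)$ and $r_1(x)$ are bounded for almost every $x$.

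(b) Conversely, suppose two outcome models have $\Delta_bF$ constant in $y$ for almost every $b$. Then they extend to equivalent studies with the same $P_X$ and with staged selections. The selections have floors if $r$ is uniformly bounded.

*Proof.* (a) Equality of the selected densities gives, almost everywhere,
$$r_t(x)(y)=\log s^P(x,y,t)-\log s^Q(x,y,t)+c(x,t)$$
for some function $c$. A stage omitting $T$ cancels in $F$. A stage omitting a covariate is annihilated by $\Delta_b$. The remaining terms do not involve $y$. Both claims follow by Fubini's theorem and continuity in $y$.

(b) Fix $x'$ such that the hypothesis holds at $b=(x,x')$ for almost every $x$. Then
$$F(x)=\Delta_bF-\sum_{I\ne\emptyset}(-1)^{|I|}F(x^I).$$
Hence $r_t=r_0+tF$ is almost everywhere a finite sum of terms $\rho_H$, each omitting a variable. These terms are bounded if $r$ is. Set $s^P_H=\min(1,e^{\rho_H})$ and $s^Q_H=\min(1,e^{-\rho_H})$, and use the same law of $(X,T)$ in both studies. Then $s^P=e^rs^Q$, so the selected densities agree. ∎

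**Lemma B.2 (Subquadratic log-densities are not torsion).** If $g\in\mathcal L$ and $g(u)=o(u^2)$, then $g$ is not torsion.

*Proof.* Suppose $Ug=0$ with $U=\sum_k u_k[a_k]\ne0$. As tempered distributions, $\hat U\hat g=0$, where $\hat U(\omega)=\sum_ku_ke^{-i\omega a_k}$ is a nonzero entire function. Choose $\eta>0$ such that $\hat U$ has no zero with $0<|\omega|\le\eta$.

Choose a Schwartz probability density $\phi$ whose Fourier transform is supported in $[-\eta,\eta]$. For example, normalize $|\psi|^2$, where $\hat\psi$ is smooth and supported in $[-\eta/2,\eta/2]$. The transform of $\phi*g$ is supported at the origin, so $\phi*g$ is a polynomial. It is $o(u^2)$, and therefore affine.

Jensen's inequality gives $e^{\phi*g}\le\phi*e^g$, which is integrable. But the exponential of an affine function is not integrable on $\mathbb R$. ∎

**Lemma B.3 (Separation).** Let $\Phi(x)=\sum_{k=1}^Kc_k(x)[a_k(x)]g_k$, where the $c_k(x)$ are real, each $g_k$ is continuous, and each $a_k$ responds to every covariate. If $\Delta_b\Phi$ is torsion for almost every $b$, then $\Phi(x)$ is torsion for almost every $x$.

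*Proof.* The submodule of $C(\mathbb R)/\mathcal T$ generated by the $g_k$ is finitely generated and torsion-free. It therefore has an injective $\mathcal R$-linear map $\iota$ into a free module of finite rank: tensor with the fraction field, choose a basis, and clear the denominators of the generators. By the atoms of a vector we mean the atoms of its coordinates.

The hypothesis says that, for almost every $x$ and then almost every $x'$,
$$\iota\Phi(x)=-\sum_{I\ne\emptyset}(-1)^{|I|}\,\iota\Phi(x^I).\tag{3}$$
Let $E$ be the finite set of atoms of $\iota\Phi(x)$. The vector $\iota\Phi(x^I)$ can have an atom in $E$ only if some $a_k(x^I)$ is a point of $E$ minus an atom of $\iota g_k$. These differences form a finite set that does not depend on $x'$.

For $I\ne\emptyset$, Definition 2.1 and Fubini's theorem show that, for almost every $x$, all level sets of $x'\mapsto a_k(x^I)$ are null. So for almost every $x'$, the right side of (3) has no atom in $E$. Hence $E$ is empty, and $\iota\Phi(x)=0$. ∎

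### B.2. Proof of Theorem 3.1 and Corollary 3.3

**Sufficiency.** By Lemmas B.1(a) and B.3, for almost every $x$ the functions $r_0(x)$ and $r_1(x)$ are bounded and $F(x)$ is torsion. Fix such an $x$ and suppress it. Suppose $\delta=\tilde\tau-\tau\ne0$. Since $[\tilde\tau]r_0=[\nu_1]m-[\mu_1+\delta]\ell$, we have
$$F=([\tilde\tau]-[0])r_0+([\mu_1+\delta]-[\mu_1])\ell.\tag{4}$$
By (2), the function
$$W=M_{\mu_1,\mu_1+\delta}\,\ell+\frac{\tilde\tau}{\delta}M_{0,\tilde\tau}\,r_0$$
is a primitive of $-F/\delta$. Thus $W$ is torsion, and it grows at most linearly because $F$ is bounded. It is also an average of $\ell$ plus a bounded function, so $W\in\mathcal L$. This contradicts Lemma B.2. Hence $\tilde\tau=\tau$ almost everywhere, and integration against $P_X$ gives the ATE.

**Necessity.** Let both studies have noise density $\frac12e^{-|u|}$ and the same law of $(X,T)$. Take $\nu_0=\mu_0$ and $\nu_1=\mu_1+\delta$, with $0<\delta<\log(1/d)$. Then $|r|\le\delta$. Put $s^P_V=\min(1,e^r)$ and $s^Q_V=\min(1,e^{-r})$, and set all other factors to one. Both selections exceed $d$, the studies are equivalent, and their ATEs differ by $\delta$. ∎

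**Proof of Corollary 3.3.** The function $F$ still has the form required by Lemma B.3, and Lemma B.1(a) is unchanged. The rest of the argument takes place at a single $x$, with $\ell$ and $m$ the log noise densities at that $x$. ∎

### B.3. Proof of Propositions

**Proof of Proposition 3.4.** By Lemmas B.1(a) and B.3, $F(x)$ is torsion on a set of full measure. We work on this set. By (2), the function
$$W=\tau M_{\mu_0,\mu_1}\ell-\tilde\tau M_{\nu_0,\nu_1}m$$
is a primitive of $F(x)$, so it is torsion. Suppose $\tau(x)\tilde\tau(x)\le0$ and the two are not both zero. Then $W/(\tau-\tilde\tau)$ is a convex combination of members of $\mathcal L$ that are $o(u^2)$, contradicting Lemma B.2. So $\tau(x)$ and $\tilde\tau(x)$ have the same sign, or both vanish.

For two points $x,x'$, the function
$$B_xF(x')-B_{x'}F(x)=(B_{x'}A_x-B_xA_{x'})\ell$$
is torsion, while $\ell$ is not. Hence
$$B_{x'}A_x=B_xA_{x'}.\tag{5}$$
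Apply the second moment $\sum u_k[a_k]\mapsto\sum u_ka_k^2$ to (5). This gives $\tilde\tau(x')\tau(x)=\tilde\tau(x)\tau(x')$, so $\tilde\tau=\lambda\tau$ with $\lambda>0$.

If $\tau$ is heterogeneous, choose $x,x'$ with $0<|\tau(x)|<|\tau(x')|$. Comparing widths in (5) gives $\lambda|\tau(x')|+|\tau(x)|=\lambda|\tau(x)|+|\tau(x')|$. Hence $\lambda=1$.

Both counterexamples use Lemma B.1(b). For $N(\mu_t,\sigma^2)$ against $N(\lambda\mu_t,\lambda\sigma^2)$,
$$r_t(x)(y)=\frac{(1-1/\lambda)y^2}{2\sigma^2}+\frac{(1-\lambda)\mu_t(x)^2}{2\sigma^2}-\frac{\log\lambda}2,\tag{6}$$
so $F$ is constant in $y$.

Now let $|\tau|\in\{0,a\}$ and let $f$ be bounded and subquadratic. Put $m=([0]+[a/2])\ell$ plus a normalizing constant. Where $\tau\ne0$, obtain $\nu$ from $\mu$ by lowering the larger of the two means by $a/2$. Elsewhere put $\nu=\mu$. The $\nu_t$ respond to every covariate, and $\tilde\tau=\tau/2$. Since $([a/2]-[0])([0]+[a/2])=[a]-[0]$, we have $F=0$. Recentring the new noise shifts both $\nu_t$ equally. ∎

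**Proof of Proposition 3.5.** The two truncation sets agree almost everywhere, since each is the set where the selected density is positive. Let $K$ be the set of pairs $(x,y)$ retained in both arms. By the Lebesgue density theorem, $K$ fills more than a fraction $1-2^{-p-1}$ of some cube. By a union bound, the quadruples $(x,x',y,y')$ for which all $2^{p+1}$ points $(x^I,y)$ and $(x^I,y')$ lie in $K$ have positive measure.

For almost all these quadruples, the proof of Lemma B.1(a) gives $\Delta_bF(y)=\Delta_bF(y')$. Both sides are analytic on the connected set $\mathcal X^2\times\mathbb R^2$, so they agree everywhere. This identity is the only consequence of equivalence used in Proposition 3.4. ∎

**Proof of Proposition 3.7.** (a) *Step 1: each $c_t=\nu_t-\mu_t$ is constant.* Say that arm $t$ *slips* if $c_t$ is not almost everywhere constant. The function $[c_t(x)]m_t-\ell_t$ is bounded for almost every $x$. So if arm $t$ slips, $([c]-[c'])m_t$ is bounded for some $c\ne c'$. Then $m_t$ and $\ell_t$ grow at most linearly, and by Lemma B.2 neither is torsion.

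Apply Lemma B.3, with its embedding $\iota$, to $F$. For almost every $x$,
$$[\mu_1]\iota\ell_1-[\mu_0]\iota\ell_0=[\nu_1]\iota m_1-[\nu_0]\iota m_0.\tag{7}$$
Let $G\subset\mathbb R$ be the countable group generated by the atoms of $\iota\ell_0,\iota\ell_1,\iota m_0,\iota m_1$ and by the constant $c_t$ of any arm that does not slip. Each term of (7) has its atoms in a single coset of $G$. Since $\tau(X)$ has no atoms, the cosets $\mu_0+G$ and $\mu_1+G$ differ for almost every $x$.

Suppose arm $t$ slips. On the coset $\mu_t+G$, the left side of (7) is the single nonzero term from arm $t$. If the other arm does not slip, its right-hand term lies in $\mu_{1-t}+G$. If the other arm slips, the left side is nonzero on both cosets, so each coset contains exactly one right-hand term. There are therefore two possibilities:

- $[\mu_t]\iota\ell_t=[\nu_t]\iota m_t$;
- both arms slip and $[\mu_t]\ell_t+[\nu_{1-t}]m_{1-t}$ is torsion.

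Half of the last function lies in $\mathcal L$ and grows at most linearly, so Lemma B.2 excludes the second possibility. In the first, comparison of largest atoms gives the same value of $c_t(x)$ for almost every $x$. This contradicts slipping.

*Step 2: the laws agree.* Now $g_t=[c_t]m_t-\ell_t$ is bounded, and $r_t(x)=[\mu_t(x)]g_t$. Taking Fourier transforms in Lemma B.1(a) gives, away from $\omega=0$ and for almost every $b$,
$$(\Delta_be^{-i\omega\mu_1})\,\hat g_1-(\Delta_be^{-i\omega\mu_0})\,\hat g_0=0.$$
Fix $\omega_0\ne0$. In the absence of resonance, two of these boxes give linearly independent coefficient vectors at $\omega_0$. The resulting matrix has a smooth inverse near $\omega_0$, so $\hat g_0$ and $\hat g_1$ vanish there. Each $g_t$ is thus a bounded polynomial, hence a constant. Both densities integrate to one, so $g_t=0$.

(b) Multiply $f_t(u)$ by $\exp\operatorname{Re}(\alpha_te^{i\omega u})$, normalize, and absorb the new noise mean into the regression function. At least one outcome law changes. The log-ratio $r$ is uniformly bounded, and resonance gives $\Delta_bF=0$ for almost every $b$. Apply Lemma B.1(b).

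(c) For $p=1$, resonance means that $\alpha_1e^{-i\omega\mu_1}-\alpha_0e^{-i\omega\mu_0}$ equals a constant $\gamma$ almost everywhere. If $\alpha_0$, $\alpha_1$ or $\gamma$ is zero, then one of $\mu_1$, $\mu_0$, $\tau$ takes only countably many values outside a null set. Otherwise $\alpha_1e^{-i\omega\mu_1}$ lies on two circles with different centres, and the same holds for $\mu_1$. Each case contradicts the assumptions.

For polynomials, let $\partial_j$ be a directional derivative in $x_j$ that annihilates neither $\mu_0$ nor $\mu_1$. The map $\pi\mapsto\partial_j\pi-i\omega(\partial_j\mu_t)\pi$ is injective on polynomials, by comparison of degrees. Hence $\partial_1\cdots\partial_pe^{-i\omega\mu_t}=\pi_te^{-i\omega\mu_t}$ with a polynomial $\pi_t\ne0$. Resonance gives $\alpha_1\pi_1=\alpha_0\pi_0e^{i\omega\tau}$. Then both $\alpha_t$ are nonzero and $e^{i\omega\tau}$ is rational. This forces the polynomial $\tau$ to be constant, a contradiction. ∎

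For discrete covariates, an algebraic lemma replaces Lemma B.3. From here on, boxes are proper. Let $\mu^{\rm sw}$ be $\mu$ with its arms exchanged, and put $\mathcal Z_\mu=\{\mu+c,\ \mu^{\rm sw}+c:c\in\mathbb R\}$.

**Lemma B.4.** Suppose every covariate has at least three levels. There is a finite union $\mathcal N$ of hyperplanes such that, for $\mu\notin\mathcal N$:

(i) the sums of two entries of $\mu$, with repetition allowed, are all distinct, and $\Delta_b\tau\ne0$ for all $b$;

(ii) if a table $\nu$ satisfies $B_bA_{b'}=B_{b'}A_b$ for all $b,b'$, then either all $B_b$ vanish or $\nu\in\mathcal Z_\mu$.

*Proof.* Property (i) removes finitely many hyperplanes. For (ii), first suppose that the entries $\mu_i$ of the table are linearly independent over $\mathbb Q$, and let $G$ be the group they generate. The elements $z_i=[\mu_i]$ then generate a Laurent polynomial ring. Each $A_b$ is a linear form in $N=2^{p+1}$ of the $z_i$. It is prime, and its Newton polytope is a standard simplex $\Sigma$ with $N$ vertices.

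Suppose $B_b\ne0$, and choose $b'$ with a different vertex set. Then $A_b$ does not divide $A_{b'}$. Splitting the identity by cosets of $G$ shows that the part of $B_b$ in each coset is a shift of a multiple of $A_b$. The Newton polytope of a product is the Minkowski sum of those of its factors. So every nonzero multiple of $A_b$ has at least $N$ terms, whereas $B_b$ has at most $N$. Hence $B_b=[c]\pi$, where $\pi$ is a polynomial with exactly $N$ terms and coefficients $\pm1$, divisible by $A_b$ and by no variable.

The polytope of $\pi$ has at most $N$ vertices and has $\Sigma$ as a summand. It is therefore a simplex whose affine hull is parallel to that of $\Sigma$. So $\pi$ is homogeneous, of some degree $k\ge1$, in the variables of $A_b$. For each of these variables, the face on which its exponent is zero contains a translate of a facet of $\Sigma$, and so is a facet. These are all $N$ facets. The polytope is thus $k\Sigma$, and $\pi=\sum\pm z_i^k$.

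The form $A_b$ vanishes at a point with three coordinates of moduli $1,1,2$ and the others zero. So does $\pi$, which forces $2^k\le2$. Hence $k=1$ and $B_b=\pm[c]A_b$. The assumed identities extend this to every box, with the same sign and the same $c$.

No terms of any $B_b$ can therefore merge. So $\nu_t(x)-c$ is an entry of $\mu$ at some vertex of $b$, for every box $b$ having $x$ as a vertex. With three levels, two such boxes share only the vertex $x$. Hence $B_x=\pm[c]A_x$ for all $x$, that is, $\nu\in\mathcal Z_\mu$.

Now drop the independence assumption. Each identity holds exactly when its positive terms can be matched with negative terms at the same positions. The solutions $(\mu,\nu)$ therefore form a finite union of linear subspaces. If one of these does not project onto the space of tables $\mu$, add a hyperplane containing its projection to $\mathcal N$. In each remaining subspace, the points with rationally independent $\mu$ are dense. The conclusion of (ii) is a closed condition, so it holds on the whole subspace. ∎

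**Proof of Proposition 3.8.** (a) Suppose $\tilde\tau(x)\ne\tau(x)$ for some $x$. By (4) and the floors, a nontrivial difference of shifts of $\ell$ is bounded. So $\ell$ grows at most linearly, as does $m$, and neither is torsion.

Each $B_bm-A_b\ell$ is constant. As in (5), this gives $B_bA_{b'}=B_{b'}A_b$. It also gives $B_b\ne0$, because $A_b\ne0$. Since the CATEs differ, Lemma B.4 leaves only $\nu=\mu^{\rm sw}+c$. Then $A_b(\ell+[c]m)$ is constant, so $(\ell+[c]m)/2$ is torsion. This contradicts Lemma B.2.

(b) Put $\nu_t(x)=\mu_{1-t}(\bar x)$ and use Laplace noise in both models. Then $B_x=-A_{\bar x}$, so $B_b=A_b$ and $\Delta_bF=0$. The log-ratio is bounded, and Lemma B.1(b) applies. ∎

### B.4. Proof of Theorem 4.1

**Part (a).** All constants below are uniform over $\mathcal M$. The Lipschitz bound, together with $\int f=1$ and $\Pr(|\epsilon_t|\le\sqrt{2L})\ge1/2$, bounds $|\ell(0)|$. Hence $|\log q|\le C(1+|y|)$. Integrating the second moment over the unit interval beyond $u$ gives
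$$f(u)\le Le^L/u^2.\tag{8}$$
Let $J$ be the criterion $\hat J$ with $D_b$ in place of $\hat D_b$. Thus
$$J(\nu)=\max_{b,b'}\sup_{|u|\le1}\big|(B_bA_{b'}-B_{b'}A_b)(\varphi*\ell)(u)\big|.$$

*Step 1: $\sup_\Theta|\hat J-J|=O_P(n^{-1/2})$.* It suffices to fix $(x,t)$ and to bound the error in $(\varphi*\log q)(u)$, uniformly for $u$ in a fixed compact interval. The region $|y|>R$ contributes $O(e^{-R^2/4})=o(n^{-1/2})$.

For a bin $I$, let $\pi_I=\int_Iq$, let $\hat\pi_I$ be its empirical version, and put $\xi_I=\hat\pi_I/\pi_I-1$. We have $\pi_I\ge n^{-1/3-o(1)}$. Chernoff's inequality and a union bound give $\max_I|\xi_I|\le n^{-0.3}$ with probability tending to one. On this event, for $y\in I$,
$$\log\hat q(y)-\log q(y)=e(y)+\xi_I+O(n^{-0.6}),\qquad e(y)=\log(\pi_I/h)-\log q(y).$$
Since $\log q$ is $2L$-Lipschitz, $e=O(h)$. The mean of $\exp(-e)$ on each bin is one, so the mean of $e$ is $O(h^2)$. The contribution of $e$ is therefore $O(h^2)\int(\varphi+|\varphi'|)=O(n^{-2/3})$.

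The remaining term is $Z(u)=\sum_Iw_I(u)\xi_I$, where $w_I(u)=\int_I\varphi(u-y)\,dy$. It is a centred sample mean. By the Cauchy–Schwarz inequality,
$$\mathbb EZ(u)^2\le\frac1n\sum_I\frac{w_I(u)^2}{\pi_I}\le\frac1n\int\frac{\varphi(u-y)^2}{q(y)}\,dy\le\frac Cn.$$
The same bound holds for $Z'$. On a compact interval, $\sup Z^2\le C\int(Z^2+Z'^2)$. This completes Step 1.

*Step 2: $J(\nu)\ge c_*\operatorname{dist}(\nu,\mathcal Z_\mu)$ on $\Theta$, for a uniform $c_*>0$.* Otherwise there are triples $(\mu^k,\ell^k,\nu^k)$ with $\eta_k=\operatorname{dist}(\nu^k,\mathcal Z_{\mu^k})>0$ and $J_k(\nu^k)/\eta_k\to0$. By compactness and the Arzelà–Ascoli theorem, a subsequence converges to some $(\mu,\ell,\nu)$, locally uniformly in the second component. The limit $\ell$ is Lipschitz and lies in $\mathcal L$ by Fatou's lemma. The functions $\varphi*\ell^k$ and their first two derivatives converge locally uniformly.

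We use the following fact: *if $U(\varphi*\ell)$ is constant on an interval, then $U=0$.* Indeed, this function is analytic, so it is constant everywhere. Since $\hat\varphi$ has no zeros, $U\ell$ is constant, and Lemma B.2 gives $U=0$.

The $\eta_k$ are bounded, so the limit has $J(\nu)=0$. By the fact, $B_bA_{b'}=B_{b'}A_b$ for all $b,b'$. The entries of $\nu\in\Theta$ are distinct, so $B_b\ne0$. Lemma B.4 gives $\nu\in\mathcal Z_\mu$, and hence $\eta_k\to0$.

Exchanging the arms of $\nu^k$ does not change $J_k$. Along a further subsequence we may therefore write $\nu^k=\mu^k+c_k+\eta_kv^k$. Here $c_k$ converges, and $v^k$ converges to a unit vector $v$ orthogonal to the constant tables. Put $\dot A_b=\Delta_b(v_1[\mu_1]-v_0[\mu_0])$. A first-order Taylor expansion shows that
$$(\dot A_bA_{b'}-\dot A_{b'}A_b)(\varphi*\ell)'$$
vanishes on an interval. By the fact, $\dot A_bA_{b'}=\dot A_{b'}A_b$.

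By Lemma B.4(i), this is an identity between products of linear forms in independent variables. Choosing $b'$ with a different vertex set shows that $\dot A_b$ is a scalar multiple of $A_b$. So $v_t(x)$ is constant over both arms and all vertices of $b$. Any two covariate values are vertices of a common box, so $v$ is a constant table. This is a contradiction.

*Step 3: the sign.* Since $J(\mu)=0$, Steps 1 and 2 show that $\hat\mu_1-\hat\mu_0$ is within $O_P(n^{-1/2})$ of $\tau$ or of $-\tau$. For bounded $a$, the Lipschitz property gives $\int_0^u[a]\ell=\int_0^u\ell-a\ell(u)+O(1)$ for all real $u$. Summing over the terms of $A_b$ yields
$$\int_{-R}^R\operatorname{sgn}(y)D_b(y)\,dy=-(\Delta_b\tau)\{\ell(R)+\ell(-R)\}+O(1).$$
By (8), the expression in braces tends to $-\infty$ uniformly. By Lemma B.4(i), $|\Delta_b\tau|$ is bounded away from zero on $\Theta$. On the event of Step 1, replacing $D_b$ by $\hat D_b$ changes the integral by $O(Rn^{-0.3})$. So the algorithm chooses the correct sign with probability tending to one.

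For optimality, take Laplace noise with no selection, and move one entry of an interior table by a small multiple of $n^{-1/2}$. The squared Hellinger distance for one observation is a small multiple of $1/n$, and Le Cam's two-point bound applies.

**Part (b).** Take $\mu$ in the interior of $\Theta$, let $(X,T)$ be uniform, and put $\lambda=1+1/(3\log n)$. Let $P$ have outcomes $N(\mu_t,1)$, and let $Q$ have outcomes $N(\lambda\mu_t,\lambda)$. Use the selections
$$s^P=\lambda^{-1/2}e^{-(\lambda-1)\mu_t(x)^2/2},\qquad s^Q=e^{-(1-1/\lambda)\min(y^2,\,9\log n)/2}.$$
Here $s^P\to1$ and $s^Q\ge e^{-3/2}\ge1/L$, and the Lipschitz constant of $\log s^Q$ tends to zero. So both studies lie in $\mathcal G$ for large $n$.

By (6), the unnormalized selected densities agree on $|y|\le3\sqrt{\log n}$. Each has mass $o(1/n)$ outside this region, and total mass at least $1/L$. The laws of the two samples are therefore at total variation distance $o(1)$. The two CATEs differ by $\|\tau\|_\infty/(3\log n)$, and $\tau\ne0$ because the entries of $\mu$ are distinct. The two-point bound proves the claim with $c=\|\tau\|_\infty/6$. ∎
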